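# A Quantization Approach to Scheduling in Generative Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian lower bound and the tangent law of Sun, Poor and Zhang are both strengthened. First, the Gaussian source is shown to minimize the path Kullback-Leibler (KL) divergence on every time grid, with no regularity assumption and with an explicit gap. Next, the error of the deterministic sampler on a Gaussian mode is identified with the error of quantizing a logistic random variable. The variational scheduling problem is solved over all schedules, and the tangent law turns out to be optimal only for isotropic sources. At finite step counts $N$, the optimal divergence follows a cube-root law in the covariance spectrum. In dimension $k$ and for condition number $\kappa$, this lowers the worst case from order $k\sqrt\kappa/N^2$ to the sharp order $k\log^2\kappa/N^2$. Up to an absolute constant, the same quantity bounds from below the *output* divergence of every source with independent log-concave components. Finally, if the scalar variance of the initial noise is also optimized, the same update reaches relative accuracy $\varepsilon$ on Gaussian sources in $\Theta(\log\frac1\varepsilon\,(\log\kappa+\log\log\frac1\varepsilon))$ steps, and this order cannot be reduced.

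## I. Introduction

A diffusion model generates a sample by calling a denoiser at a decreasing sequence of noise levels. Each call is expensive, so the placement of the levels matters. Sun, Poor and Zhang [1] studied this question through Gaussian sources and reached two conclusions.

Their Theorem 1 states that, for a given covariance, the Gaussian source minimizes the KL divergence between the exact and the discretized reverse stochastic processes. The proof requires regularity conditions, exact scores and sufficiently small steps, and it does not cover the deterministic sampler. Their Theorems 2 and 3 concern the deterministic DDIM sampler [2]. They show that a tangent law minimizes the leading error term of one Gaussian mode, and they find the best tangent law for a general covariance. Minimization over all schedules is left unsolved. The later version of [1] solves a relaxation in which every mode has its own schedule.

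Related work on Gaussian sources includes numerical schedule optimization [3] and design rules based on small-step expansions [4]. Faster convergence is known for other solvers. Levy and Elad [5] calibrate the midpoint method to a known spectrum. Liu [6] samples Gaussians by rational approximation at geometrically spaced noise levels. Becker et al. [7] identify optimal Gaussian sampling with Zolotarev's approximation problem and derive elliptic schedules.

This paper keeps the update rules of [1]. Theorem 1 removes the regularity and step-size hypotheses from the Gaussian lower bound. Theorem 2 solves the scheduling problem over all schedules. Theorem 3 gives the optimal error at finite $N$ and joins the two themes of [1]: it is a Gaussian lower bound for the output of the deterministic sampler on non-Gaussian sources.

We then free one more scalar, the initial noise variance. Theorem 4 shows that this replaces the $N^{-2}$ rate by a nearly exponential one, and determines the order of the exponent. It does not improve on Zolotarev's rate, which is optimal over a larger class of solvers. It shows that the first-order update attains the same limiting error when $N$ is proportional to $\log\kappa$, and must lose a factor $\log\log(1/\varepsilon)$ in the step count when $\kappa$ is fixed.

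*Notation:* Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ denotes equality up to such constants. The standard normal density is $\varphi$.

## II. Preliminaries

Let $\mathbf x_0\sim q$ be centered in $\mathbb R^k$, with covariance $\boldsymbol\Sigma\succ0$ and eigenvalues $\mu_1,\dots,\mu_k$. Write $q_G=\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. Dividing the forward process $\alpha_t\mathbf x_0+\sigma_t\boldsymbol\epsilon$ by $\alpha_t$ gives
$$\mathbf y_\tau=\mathbf x_0+\mathbf B_\tau,\qquad \tau=\eta^2,\qquad \eta=\sigma_t/\alpha_t,$$
where $\mathbf B$ is a Brownian motion. Let $q_\tau$ be the density of $\mathbf y_\tau$ and $\mathbf s_\tau=\nabla\log q_\tau(\mathbf y_\tau)$. The exact noise predictor is $\boldsymbol\epsilon^*(\mathbf y,\eta)=-\eta\nabla\log q_{\eta^2}(\mathbf y)$.

For the stochastic sampler, fix $0<\eta_0<\dots<\eta_N<\infty$ and $\tau_j=\eta_j^2$. Let $\mathbb Q$ be the law of $(\mathbf y_\tau)_{\tau_0\le\tau\le\tau_N}$. Let $\mathbb P$ be the law of the scheme [1, Eq. (8)], which starts at $\tau_N$ from a centered nondegenerate Gaussian $p_{\rm prior}$ and runs backward by
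$$\mathrm d\mathbf y_\tau=\tau^{-1/2}\,\hat{\boldsymbol\epsilon}_j(\mathbf y_{\tau_j})\,\mathrm d\tau+\mathrm d\bar{\mathbf B}_\tau,\qquad \tau\in(\tau_{j-1},\tau_j].\tag{1}$$
The scheme forces $\eta_0>0$, since its drift is not square integrable at $\tau=0$. A subscript $G$ marks the same objects for $q_G$.

For the deterministic sampler [1, Eq. (10)], we use the variance-preserving endpoints $0=\eta_0<\eta_1<\dots<\eta_N=\infty$, with $N\ge2$. Starting from the noise $e^\nu\mathbf z$, where $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$, it reads
$$\hat{\mathbf y}_{N-1}=\eta_{N-1}e^\nu\mathbf z,\qquad \hat{\mathbf y}_{j-1}=\hat{\mathbf y}_j-(\eta_j-\eta_{j-1})\,\boldsymbol\epsilon^*(\hat{\mathbf y}_j,\eta_j).\tag{2}$$
The law of $\hat{\mathbf y}_0$ is denoted by $\hat p$. The noise schedule and the time discretization enter only through the grid
$$\mathcal U=\{\log\eta_1,\dots,\log\eta_{N-1}\}.$$
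The standard initialization is $\nu=0$. For it, we write
$$\mathcal K_N(q)=\inf_{\mathcal U}D_{\rm KL}(\hat p\,\|\,q).$$

## III. Gaussian Lower Bound on Arbitrary Grids

We replace the small-step expansion of [1] by an exact identity. Identities of this kind were obtained for a different discretization by Reeves and Pfister [8].

**Theorem 1.** *Let $q$ be any centered source with covariance $\boldsymbol\Sigma$, take any grid in (1), and put*
$$\delta=\min_j\frac{\tau_j-\tau_{j-1}}{\mu_{\max}+\tau_j}.$$
*With exact predictors,*
$$D_{\rm KL}(\mathbb Q\|\mathbb P)\ \ge\ D_{\rm KL}(\mathbb Q_G\|\mathbb P_G)+\delta\,D_{\rm KL}(q_{\tau_0}\|q_{\tau_0,G}).\tag{3}$$
*Hence $q_G$ is the unique minimizer. The inequality also holds when $\mathbb P$ uses arbitrary square-integrable predictors and $\mathbb P_G$ uses the predictors that minimize its divergence.*

*Proof.* Put $\Delta_j=\tau_j-\tau_{j-1}$ and $\hat{\mathbf s}_j=-\hat{\boldsymbol\epsilon}_j/\eta_j$. For $i=1,2$, put $b_{j,i}=\int_{\tau_{j-1}}^{\tau_j}(\tau_j/\tau)^{i/2}\,\mathrm d\tau$. Tweedie's formula and the Markov property give, for $0<\tau\le\tau_j$,
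$$\mathbb E[\mathbf y_\tau|\mathbf y_{\tau_j}]=\mathbf y_{\tau_j}+(\tau_j-\tau)\mathbf s_{\tau_j},\qquad \mathbb E[\mathbf s_\tau|\mathbf y_{\tau_j}]=\mathbf s_{\tau_j}.\tag{4}$$

Let $\mathbb W$ be the law of Brownian motion run backward from $q_{\tau_N}$. Given both endpoints, $\mathbb Q$ and $\mathbb W$ are the same Brownian bridge. Thus $\mathrm d\mathbb Q/\mathrm d\mathbb W=q_{\tau_0}(\mathbf y_{\tau_0})/q_{\tau_N}(\mathbf y_{\tau_N})$. The Cameron-Martin formula, applied on each step, gives
$$\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb W}=\log\frac{p_{\rm prior}}{q_{\tau_N}}(\mathbf y_{\tau_N})+\sum_j\Big(\hat{\boldsymbol\epsilon}_j\cdot\int_{\tau_{j-1}}^{\tau_j}\frac{\mathrm d\mathbf y_\tau}{\sqrt\tau}-\frac{b_{j,2}}2\|\hat{\mathbf s}_j\|^2\Big).$$
Taking expectations under $\mathbb Q$ and using (4), we obtain
$$D_{\rm KL}(\mathbb Q\|\mathbb P)=-\mathbb E\log p_{\rm prior}(\mathbf y_{\tau_N})-H(q_{\tau_0})-\sum_j\mathbb E\Big[b_{j,1}\hat{\mathbf s}_j\cdot\mathbf s_{\tau_j}-\frac{b_{j,2}}2\|\hat{\mathbf s}_j\|^2\Big],\tag{5}$$
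where $H$ is differential entropy. All terms are finite, and the first depends on $q$ only through $\boldsymbol\Sigma$.

For the exact predictor, the $j$-th summand is $\frac12\beta_j\mathbb E\|\mathbf s_{\tau_j}\|^2$ with $\beta_j=2b_{j,1}-b_{j,2}$. Its maximum over all predictors has the same form, with $\beta_j=b_{j,1}^2/b_{j,2}$. In both cases $\beta_j\le b_{j,1}^2/b_{j,2}\le\Delta_j$, by the Cauchy-Schwarz inequality.

Let $\boldsymbol\Sigma_\tau=\boldsymbol\Sigma+\tau\mathbf I$ and $\mathbf M_\tau=\boldsymbol\Sigma_\tau\mathbf s_\tau+\mathbf y_\tau$. Define
$$D_j=H(q_{\tau_j,G})-H(q_{\tau_j})=D_{\rm KL}(q_{\tau_j}\|q_{\tau_j,G}),$$
$$I(\tau)=\mathbb E\|\mathbf s_\tau\|^2-\operatorname{tr}\boldsymbol\Sigma_\tau^{-1}=\mathbb E\|\boldsymbol\Sigma_\tau^{-1}\mathbf M_\tau\|^2.$$
In either setting of the theorem, (5) gives
$$D_{\rm KL}(\mathbb Q\|\mathbb P)-D_{\rm KL}(\mathbb Q_G\|\mathbb P_G)\ge D_0-\frac12\sum_j\Delta_jI(\tau_j).\tag{6}$$

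By (4), $\mathbb E[\mathbf M_\tau|\mathbf y_{\tau_j}]=\mathbf M_{\tau_j}$. Jensen's inequality, used as in the Blachman-Stam argument, yields
$$I(\tau)\ge\mathbb E\|\boldsymbol\Sigma_\tau^{-1}\mathbf M_{\tau_j}\|^2\ge\Big(\frac{\mu_{\max}+\tau_j}{\mu_{\max}+\tau}\Big)^2I(\tau_j).$$
By de Bruijn's identity,
$$D_{j-1}-D_j=\frac12\int_{\tau_{j-1}}^{\tau_j}I(\tau)\,\mathrm d\tau\ge\frac{\Delta_jI(\tau_j)}2\cdot\frac{\mu_{\max}+\tau_j}{\mu_{\max}+\tau_{j-1}}\ge\frac{\Delta_jI(\tau_j)}{2(1-\delta)}.$$
So the term subtracted in (6) is at most $(1-\delta)D_0$, which proves (3). Finally, $D_0=0$ forces $q=q_G$, by comparing characteristic functions. □

## IV. Optimal Scheduling of the Deterministic Sampler

### A. KL Divergence as a Quantization Error

Let $f(u)=\frac12\operatorname{sech}^2u$, a logistic density. Define
$$r_{\mathcal U}(w)=\int\operatorname{dist}(u,\mathcal U)\,f(u-w)\,\mathrm du,\qquad \psi(x)=\tfrac12(e^{-2x}-1+2x).$$
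Put $w_\ell=\frac12\log\mu_\ell$ and $\theta_\ell(\eta)=\arctan(\eta/\sqrt{\mu_\ell})$.

**Lemma 1.** *For the source $q_G$, the sampler (2) multiplies the $\ell$-th eigencoordinate of $\mathbf z$ by $\sqrt{\mu_\ell}\,e^{\nu-r_{\mathcal U}(w_\ell)}$. Moreover,*
$$r_{\mathcal U}(w_\ell)=-\sum_{j=1}^N\log\cos\big(\theta_\ell(\eta_j)-\theta_\ell(\eta_{j-1})\big),\tag{7}$$
$$D_{\rm KL}(\hat p\|q_G)=\sum_\ell\psi\big(r_{\mathcal U}(w_\ell)-\nu\big).\tag{8}$$

*Proof.* See Appendix A. □

Product formulas for the multiplier appear in [1], [3], and the cosine form appears in [9]. The additional content of Lemma 1 is that the sum (7) equals a mean absolute quantization error.

**Remark (One mode).** The angle increments in (7) sum to $\pi/2$. By strict convexity,
$$r_{\mathcal U}(w_\ell)\ge-N\log\cos\frac\pi{2N}\ge\frac{\pi^2}{8N}.\tag{9}$$
The first inequality is an equality exactly when $\eta_j=\sqrt{\mu_\ell}\tan(\pi j/2N)$. So the one-mode tangent law is optimal for every $N$.

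### B. The Globally Optimal Schedule

In our notation, the objective [1, Eq. (34)] is
$$\mathcal L[\eta]=\sum_\ell E_\ell^2,\qquad E_\ell=\frac12\int_0^1\theta_\ell'(\eta)^2\dot\eta^2\,\mathrm dt.$$
We minimize it over all locally absolutely continuous $\eta:[0,1)\to[0,\infty)$ with $\eta(0)=0$ and $\eta(1^-)=\infty$. Constant-speed schedules are a familiar device [10]. Here the metric in which the speed is constant comes from a dual problem.

**Definition 1.** For $a\in[0,\infty)^k$, let
$$v_a(\eta)=\Big(\sum_\ell\frac{a_\ell\mu_\ell}{(\mu_\ell+\eta^2)^2}\Big)^{1/2},\qquad L(a)=\int_0^\infty v_a(\eta)\,\mathrm d\eta.$$
Let $a^\star$ maximize the concave function $L$ subject to $\|a\|_2\le1$, and put $L_\star=L(a^\star)$. The schedule $\eta^\star$ is defined by
$$\int_0^{\eta^\star(t)}v_{a^\star}(\eta)\,\mathrm d\eta=L_\star t.$$

**Theorem 2.** *The schedule $\eta^\star$ is the unique minimizer of $\mathcal L$, and*
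$$\lim_{N\to\infty}N^2\mathcal K_N(q_G)=\mathcal L[\eta^\star]=L_\star^4/4.$$
*It is a tangent law if and only if $\boldsymbol\Sigma$ is a multiple of the identity.*

*Proof.* Write $a=a^\star$, and note that $v_a^2=\sum_\ell a_\ell\theta_\ell'^2$. The ratios $\theta_\ell'/v_a$ extend to positive continuous functions on $[0,\infty]$. Hence the partial derivatives $\partial_\ell L=\frac12\int\theta_\ell'^2/v_a\,\mathrm d\eta$ are finite and positive.

Since $L$ is homogeneous of degree $1/2$, we have $\|a\|_2=1$. No $a_\ell$ vanishes, because raising a zero coordinate increases $L$ to first order and the norm only to second order. Lagrange's condition and Euler's identity then give $\partial_\ell L=L_\star a_\ell/2$.

For any schedule, two applications of the Cauchy-Schwarz inequality give
$$\sqrt{\mathcal L[\eta]}\ge\sum_\ell a_\ell E_\ell=\frac12\int_0^1\big(v_a(\eta)\dot\eta\big)^2\mathrm dt\ge\frac{L_\star^2}2.$$
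Equality requires $v_a(\eta)\dot\eta\equiv L_\star$, that is, $\eta=\eta^\star$. For $\eta^\star$ we have $E_\ell=L_\star\partial_\ell L=L_\star^2a_\ell/2$, so equality holds.

Each $\theta_\ell\circ\eta^\star$ is $C^1$ on $[0,1]$. For the grid $\eta_j=\eta^\star(j/N)$, (7) therefore gives $Nr_{\mathcal U}(w_\ell)\to E_\ell$. Since $\psi(x)\sim x^2$ at zero, $\limsup N^2\mathcal K_N(q_G)\le L_\star^4/4$.

Conversely, take any sequence of grids whose divergences tend to zero. By (7), their largest angle increments tend to zero. The curve $\Theta=(\sqrt{a_\ell}\,\theta_\ell)_\ell$ has length $L_\star$, so the lengths of the inscribed polygons tend to $L_\star$. Using $-\log\cos x\ge x^2/2$,
$$\Big(\sum_\ell r_{\mathcal U}(w_\ell)^2\Big)^{1/2}\ge\sum_\ell a_\ell r_{\mathcal U}(w_\ell)\ge\frac12\sum_j\|\Theta(\eta_j)-\Theta(\eta_{j-1})\|^2\ge\frac{L_\star^2-o(1)}{2N}.$$
This proves the limit.

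Finally, $\eta^\star(t)=\sqrt\gamma\tan(\pi t/2)$ holds exactly when $v_a^2$ is proportional to $(\gamma+\eta^2)^{-2}$. As all $a_\ell>0$, comparing poles shows that this happens exactly when every $\mu_\ell$ equals $\gamma$. □

### C. Finite Step Counts and Non-Gaussian Sources

Group the eigenvalues into logarithmic bands, and set
$$n_b=\#\{\ell:\lfloor w_\ell\rfloor=b\},\qquad \Lambda=\sum_{b\in\mathbb Z}n_b^{1/3},\qquad B=\#\{b:n_b>0\}.$$
Then $\Lambda^3\le kB^2$, and $B\le2+\frac12\log\kappa$ for condition number $\kappa$.

The next lemma says that a shortage of steps in one window of noise levels cannot be compensated elsewhere.

**Lemma 2.** *There are absolute constants $c>0$ and $b_0\in\mathbb N$ with the following property. Let $q$ be a centered log-concave density on $\mathbb R$ with variance $e^{2w}$, and let $\nu=0$. If $\mathcal U$ has $n$ points in $(\lfloor w\rfloor+b_0,\lfloor w\rfloor+b_0+1)$, then the Kolmogorov distance between $\hat p$ and $q$ is at least $c/(n+1)$.*

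*Proof.* See Appendix B. □

**Theorem 3.** *Let $N\ge2B$. Then*
$$\mathcal K_N(q_G)\asymp\frac{\Lambda^3}{N^2}.$$
*Moreover, let $q$ be any centered source with covariance $\boldsymbol\Sigma$ whose coordinates in some orthonormal basis are independent and log-concave. Then, for $\nu=0$ and every $N$-step grid,*
$$D_{\rm KL}(\hat p\|q)\ \ge\ c\,\mathcal K_N(q_G).$$

*Proof.* For the upper bound, give each occupied band
$$N_b=2+\big\lfloor(N-1-B)\,n_b^{1/3}/\Lambda\big\rfloor\ \ge\ Nn_b^{1/3}/(2\Lambda)$$
steps. Let $\mathcal U_b$ be the $N_b$-step tangent grid for variance $e^{2b}$. These grids have at most $N-1$ points in total, so some admissible $\mathcal U$ contains them all.

Adding points can only decrease a quantization error, and $|(\log f)'|\le2$. For $w\in[b,b+1)$, the equality case of (9) therefore gives
$$r_{\mathcal U}(w)\le r_{\mathcal U_b}(w)\le e^2r_{\mathcal U_b}(b)\le C/N_b.$$
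Since $\psi(x)\le x^2$ for $x\ge0$, we get $\mathcal K_N(q_G)\le C\sum_bn_b/N_b^2\le C\Lambda^3/N^2$.

For the lower bound, work in the basis of independence. The sampler acts on each coordinate separately, so the divergence is a sum over coordinates. Let $m_b$ count the grid points in $(b+b_0,b+b_0+1)$. These windows are disjoint, so $\sum_{b:n_b>0}(m_b+1)\le N+B\le 3N/2$. Lemma 2 and the inequalities of Pinsker and Hölder give
$$D_{\rm KL}(\hat p\|q)\ge c\sum_b\frac{n_b}{(m_b+1)^2}\ge\frac{c\,\Lambda^3}{N^2}.$$
This applies in particular to $q_G$. Both claims follow. □

**Remark (Cube-root law).** The construction gives each band a number of steps proportional to the cube root of its number of modes. This parallels the point-density rules of scalar quantization, which go back to Panter and Dite; see [11].

### D. Optimizing the Initial Variance

By (9), the standard initialization shrinks every Gaussian mode. If all modes shrink by nearly the same factor, the scalar $\nu$ can undo the loss.

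Suppose only that the spectrum lies in a known interval whose endpoints have ratio $\kappa\ge2$. The corresponding range of $w$ is an interval $\mathcal I$ of length $A=\frac12\log\kappa$. Define
$$e(N,\kappa)=\inf_{\mathcal U,\nu}\ \sup_{w\in\mathcal I}|r_{\mathcal U}(w)-\nu|.$$
By (8) and the convexity of $\psi$, the minimax divergence over these Gaussian sources is $k\Psi(e(N,\kappa))$. Here $\Psi(e)=\min_x\max_\pm\psi(x\pm e)$, and $\Psi(e)\sim e^2$ at zero.

For comparison, call a solver *linear* if its query points and its output are fixed scalar combinations of $\mathbf z$ and earlier predictor outputs. This includes explicit multistep and Runge-Kutta solvers of every order. By induction on the calls, a linear solver with $N$ calls returns $R(\boldsymbol\Sigma)\mathbf z$, where $R$ is a ratio of polynomials of degree at most $N$. Let $e_{\rm lin}(N,\kappa)\le e(N,\kappa)$ be the infimum, over such solvers, of $\sup_\mu\big|\log(|R(\mu)|/\sqrt\mu)\big|$ on the spectral interval.

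We need two lemmas. The first shows how to terminate an infinite uniform grid at little cost.

**Lemma 3.** *Let $n$ be a sufficiently large integer, $h=1/(10n)$ and $R_1=2\log n$. Let $R_2$ be the least point of $h\mathbb Z$ above $8\log n$. In the set $h\mathbb Z\cap(-\infty,R_2]$, the points lying in $[-R_1,R_1]$ can be moved by at most $n^{-3}$ so that the resulting set $\mathcal U_+$ satisfies*
$$|r_{\mathcal U_+}(w)-r_{h\mathbb Z}(w)|\le e^{-2n}\qquad\text{for all }w\le-R_1-2.$$

*Proof.* See Appendix C. □

**Lemma 4.** *If $K$ exceeds an absolute constant and an $N$-step grid satisfies $|r_{\mathcal U}-\nu|\le e^{-K}$ on $\mathcal I$, then $N\ge cK(A+\log K)$.*

*Proof.* See Appendix D. □

**Theorem 4.** *Put*
$$\varrho(h)=\sum_{m=1,3,5,\dots}\frac2{m\sinh(\pi^2m/h)},$$
*so that $\varrho(h)\le5e^{-\pi^2/h}$ for $h\le2$.*

*(a) If $\mathcal U$ is uniform with spacing $h$ and extends at least $d\ge0$ beyond both ends of $\mathcal I$, then $|r_{\mathcal U}-h/4|\le\varrho(h)+e^{-2d}$ on $\mathcal I$.*

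*(b) For $\kappa\ge2$ and $\varepsilon$ below an absolute constant, the least $N$ with $e(N,\kappa)\le\varepsilon$ satisfies*
$$N\asymp\log\frac1\varepsilon\,\Big(\log\kappa+\log\log\frac1\varepsilon\Big).$$

*(c) If $N\to\infty$ and $(\log\kappa)/(2N)\to h\in(0,\infty)$, then both $e(N,\kappa)$ and $e_{\rm lin}(N,\kappa)$ converge to $\varrho(h)$.*

*Proof.* (a) We have the Fourier series
$$\operatorname{dist}(u,h\mathbb Z)=\frac h4-\frac{2h}{\pi^2}\sum_{m\text{ odd}}\frac{\cos(2\pi mu/h)}{m^2}.$$
The characteristic function of $f$ is $(\pi\zeta/2)/\sinh(\pi\zeta/2)$. Hence
$$r_{h\mathbb Z}(w)=\frac h4-\sum_{m\text{ odd}}\frac{2\cos(2\pi mw/h)}{m\sinh(\pi^2m/h)}.\tag{10}$$
Since $f(u)\le2e^{-2|u|}$, truncating the lattice at one end increases $r$ on $\mathcal I$ by at most $\int_0^\infty2ve^{-2(v+d)}\,\mathrm dv=e^{-2d}/2$.

(b) The lower bound follows from Lemma 4 with $e^{-K}=2\varepsilon$.

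For the upper bound, translate so that $\mathcal I=[-A/2,A/2]$, and take $n=\lceil\log(1/\varepsilon)\rceil$. Shift the set $\mathcal U_+$ of Lemma 3 to the right by the least multiple of $h$ exceeding $A/2+R_1+2$. Let $\mathcal U$ consist of its nonnegative points and their mirror images.

The two modifications of $\operatorname{dist}(\cdot,h\mathbb Z)$ have disjoint supports. Thus $|r_{\mathcal U}-h/4|\le\varrho(h)+2e^{-2n}\le\varepsilon$ on $\mathcal I$. The grid has at most $Cn(A+\log n)$ points.

(c) Part (a), with $d=\sqrt N$ and spacing $(A+2d)/(N-2)$, gives $\limsup e(N,\kappa)\le\varrho(h)$.

For the converse we use de la Vallée Poussin's alternation argument. Fix $h'<h$ and $d>0$. The grid of (a) with spacing $h'$ can be chosen with $N_0\le(A+2d)/h'+3$ steps. Let $R_0$ be its rational multiplier for $\nu=h'/4$. By (10), $\log(R_0/\sqrt\mu)$ is at least $\varrho(h')-e^{-2d}$ at the grid points in $\mathcal I$, and at most $-\varrho(h')$ at the midpoints.

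Suppose a linear solver with multiplier $R$ has error below $\varrho(h')-e^{-2d}$. Then $R$ does not vanish on the spectral interval, and we may take $R>0$. The difference $R-R_0$ changes sign at least $2A/h'-2$ times, while its numerator has degree at most $N+N_0$. Thus $N\ge(A-2d)/h'-5$. This fails for large $N$, because $A/N\to h>h'$. Letting $d\to\infty$ and $h'\uparrow h$ gives $\liminf e_{\rm lin}\ge\varrho(h)$. □

## V. Comparison with the Tangent Law

By [1, Eqs. (41) and (42)], the best tangent law has leading coefficient
$$\frac{\pi^4}{128}\Big(k+\sqrt{\operatorname{tr}\boldsymbol\Sigma\,\operatorname{tr}\boldsymbol\Sigma^{-1}}\Big).$$
Table I compares it with the optimum from Theorems 2 and 3.

TABLE I: The limit of $N^2D_{\rm KL}(\hat p\|q_G)$ under the standard initialization.

| Spectrum | Best tangent law | Optimal schedule |
|---|---|---|
| Isotropic | $\pi^4k/64$ | $\pi^4k/64$ |
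| Half the eigenvalues $1$, half $\kappa$ | $\asymp k\sqrt\kappa$ | $\asymp k$ |
| $\mu_\ell=\ell^{-2}$ | $\asymp k^{3/2}$ | $\asymp k$ |
| Worst case for $\kappa\ge2$, $k\ge2+\log\kappa$ | $\asymp k\sqrt\kappa$ | $\asymp k\log^2\kappa$ |

The initial variance already matters at small budgets. Take $\kappa=10^6$ and $N=17$. For $\nu=0$, (9) shows that every grid has divergence at least $5\times10^{-3}$ per coordinate. For a centered uniform grid with $h=1$ and $\nu=1/4$, Theorem 4(a) gives at most $4\times10^{-7}$ per coordinate.

## VI. Conclusion

The Gaussian lower bound of [1] holds on every grid and for every source of the given covariance. For the deterministic sampler, the scheduling problem has a unique solution, its error follows a cube-root law, and one scalar in the initialization removes the $N^{-2}$ barrier for Gaussian sources.

Section IV assumes exact predictors. Its non-Gaussian lower bound holds up to a constant and requires independent log-concave components. Whether independence can be dropped remains open.

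## Appendix A: Proof of Lemma 1

Fix a mode with variance $\mu=e^{2w}$, and write $\theta_j=\arctan(\eta_j/\sqrt\mu)$. For $j<N$, step $j$ of (2) multiplies the mode by
$$\frac{\mu+\eta_j\eta_{j-1}}{\mu+\eta_j^2}=\cos(\theta_j-\theta_{j-1})\sqrt{\frac{\mu+\eta_{j-1}^2}{\mu+\eta_j^2}}.$$
Also $\eta_{N-1}=\cos(\theta_N-\theta_{N-1})\sqrt{\mu+\eta_{N-1}^2}$. The total multiplier is therefore $e^\nu\sqrt\mu\prod_j\cos(\theta_j-\theta_{j-1})$.

To prove (7), translate so that $w=0$. Let $\chi=\log\cosh$, so that $\chi''=2f$. For the step between adjacent grid points $u<u'$,
$$-\log\cos(\theta_j-\theta_{j-1})=\frac{\chi(u)+\chi(u')}2-\chi\Big(\frac{u+u'}2\Big)=\int_u^{u'}\min(x-u,u'-x)f(x)\,\mathrm dx.$$
The second equality is integration by parts. For the lowest grid point $u_1$,
$$-\log\cos\theta_1=\tfrac12\log(1+e^{2u_1})=\int_{-\infty}^{u_1}(u_1-x)f(x)\,\mathrm dx,$$
and the highest point is symmetric. Summing gives (7). The formula for the divergence between Gaussians gives (8). □

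## Appendix B: Proof of Lemma 2

We use the following standard facts [12], [13] about a log-concave density on $\mathbb R$ with variance $s^2$. Here $K$ is an absolute constant.

- The density is at most $1/s$. At a point with tail mass $m\le1/2$, it is at least $cm/s$.
- Each side of the mean has mass at least $1/e$.
- The third absolute central moment is at most $Ks^3$, and every mode is within $Ks$ of the mean.

Let $X\sim q$, rescaled to unit variance, and let $Z$ be an independent standard normal variable. Every step of (2) is a strictly increasing map, because the posterior mean has positive derivative.

We may assume $q=e^{-V}$ with $V$ smooth, finite and convex. Indeed, convolve $q$ with a Gaussian of vanishing variance and renormalize the variance. On a fixed grid the predictors converge locally uniformly, so the output laws converge weakly. The Kolmogorov distances converge because the limit laws have no atoms. By reflection, we may also assume $\Pr(X\ge x_0)\ge1/2$ for a mode $x_0$.

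Define the quantile curve $Q_m$ by $\Pr(X+\eta Z>Q_m(\eta))=m$. Let $\bar x$, $s^2$ and $\gamma_3$ be the mean, variance and third central moment of $X$ given $X+\eta Z=y$, at $y=Q_m(\eta)$. With $l=\log q_{\eta^2}$, the heat equation gives $Q_m'=-\eta l'$ and $Q_m''=-l'(1+\eta^2l'')-\eta^2l'''$. In terms of posterior moments,
$$Q_m'(\eta)=\epsilon^*(y,\eta),\qquad Q_m''(\eta)=\frac{(y-\bar x)s^2-\gamma_3}{\eta^4}.\tag{11}$$
So each step of (2) follows a tangent to a quantile curve.

For symmetric laws, convexity of upper quantile curves is the floating-body theorem of Ball and of Meyer and Reisner; see [14]. We prove a version for the tail that needs no symmetry.

*Step 1: There is an absolute $m_*\in(0,1/20)$ such that $Q_m$ is convex for all $m\le m_*$.*

This step does not use the variance of $X$, so rescale to $\eta=1$. The posterior density is $\pi(x)=q(x)\varphi(y-x)/p$, where $p$ is the normalizing constant. Since $(-\log\pi)''\ge1$, the Brascamp-Lieb inequality gives $s\le1$. If $y-\bar x\ge K$, then (11) is nonnegative. Assume from now on that $y-\bar x<K$.

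Put $\rho=y-x_0$. Since $m\ge\frac12\Pr(Z>\rho)$, a small $m_*$ makes $\rho$ as large as we wish. We also have
$$q(y+\rho/2)\le q(x_0)/2.\tag{12}$$
Otherwise $\Pr(X>y)\ge\rho q(x_0)/4\ge\frac14\Pr(x_0\le X\le y)$. That would give $\Pr(X>y)\ge1/10$ and $m\ge1/20$.

The posterior mode $x_*$ solves $V'(x_*)=y-x_*$, so it lies in $[x_0,y]$. Since $|x_*-\bar x|\le K$, we have $y-x_*\le2K$ and $|y-\bar x|\le K$. Thus $0\le V'\le2K$ on $[x_0,x_*]$. For large $\rho$ this has two consequences.

First, $q(y-\rho/2)\ge q(x_0)e^{-K\rho}$. Second, $(\log\pi)'\le2K+1$ on $[x_*-1,x_*]$, so $\pi\le e^{2K+1}$ everywhere. Hence $\Pr_\pi(X>\bar x+c_1)\ge1/4$ for an absolute $c_1>0$.

Integration by parts turns (11) into $Q_m''=\mathbb E_\pi[V'(X)(X-\bar x)^2]$. The positive part $V'_+$ is nondecreasing, so Chebyshev's association inequality gives
$$p\,\mathbb E_\pi[V'_+(X)(X-\bar x)^2]\ge\frac{c_1^2}4\,p\,\mathbb E_\pi V'_+\ge\frac{c_1^2}4\,\varphi(\rho/2)\big(q(y-\rho/2)-q(y+\rho/2)\big).$$
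By convexity and (12), $V(y+\rho/2)-V(y-\rho/2)\ge\frac23\log2$. So the right side is at least $c\,q(x_0)e^{-K\rho}\varphi(\rho/2)$.

For the negative part and large $\rho$,
$$p\,\mathbb E_\pi[V'_-(X)(X-\bar x)^2]=\int_{-\infty}^{x_0}q'(x)(x-\bar x)^2\varphi(y-x)\,\mathrm dx\le q(x_0)(\rho+K)^2\varphi(\rho).$$
The positive part dominates once $\rho$ exceeds an absolute constant. This proves Step 1.

*Step 2: $Q_m''(\eta)\ge c\eta^{-3}$ for $m\in[m_*/2,m_*]$ and $\eta$ above an absolute constant $\eta_*$.*

Return to unit variance, and define $z_m>1$ by $\Pr(Z>z_m)=m$. Taylor's formula and $\mathbb EX=0$ give
$$\Pr(X+\eta Z>\eta z_m+t)=m-\varphi(z_m)t/\eta+O\big((1+t^2)/\eta^2\big).$$
Therefore $Q_m(\eta)=\eta z_m+O(1/\eta)$, uniformly in $q$ and in this range of $m$.

For large $\eta$ it follows that $\mathbb E\varphi((y-X)/\eta)\ge c$. The posterior density is then at most $Cq\le C$. Hence $c\le s^2\le C$ and $|\bar x|+|\gamma_3|\le C$, and (11) proves Step 2.

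*Step 3: Accumulation along one trajectory.*

Choose $b_0$ with $e^{b_0-1}\ge\eta_*$. In the variable $\eta$, the window of the lemma lies in $[e^{b_0-1},e^{b_0+1}]$ and has length at least $1$.

Put $m_N=m_*/2$ and start (2) at $z=z_{m_N}$. For $j<N$, let $m_j=\Pr(X+\eta_jZ>\hat y_j)$. Whenever $m_j\le m_*$, Taylor's formula and Step 1 give
$$Q_{m_j}(\eta_{j-1})-\hat y_{j-1}\ge\int_{\eta_{j-1}}^{\eta_j}(\eta-\eta_{j-1})\,Q_{m_j}''(\eta)\,\mathrm d\eta\ge0.\tag{13}$$
For $j=1$ this uses continuity of $Q_m$ at zero. For $j=N$ it uses the fact that $Q_m(\eta)-\eta z_m$ is convex and tends to zero, hence is nonnegative and nonincreasing.

By (13), $m_j\le m_*$ implies $m_{j-1}\ge m_j$. Since each step is increasing, comparison with the point $Q_{m_*}(\eta_j)$ shows that $m_j\ge m_*$ implies $m_{j-1}\ge m_*$. So either $m_0-m_N\ge m_*/2$, or every $m_j$ lies in $[m_*/2,m_*]$.

In the second case, let $\lambda_j$ be the length of the part of the window inside $(\eta_{j-1},\eta_j)$. If $\lambda_j>0$, then $\eta_{j-1}\le C$. The log-concave density of $X+\eta_{j-1}Z$ is then at least $c$ between $\hat y_{j-1}$ and $Q_{m_j}(\eta_{j-1})$. Step 2 and (13) give $m_{j-1}-m_j\ge c\lambda_j^2$. At most $n+1$ of the $\lambda_j$ are nonzero, so $m_0-m_N\ge c/(n+1)$.

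The half-line $(\hat y_0,\infty)$ has mass $m_0$ under $q$ and mass $m_N$ under $\hat p$. This proves the lemma. □

## Appendix C: Proof of Lemma 3

Let $u_j$ be the lattice points in $[-R_1,R_1]$, let $\xi_j$ be their displacements, and put
$$g=\operatorname{dist}(\cdot,\mathcal U_+)-\operatorname{dist}(\cdot,h\mathbb Z).$$
We choose $\xi$ so that $g$ is orthogonal to $\mathcal V=\operatorname{span}\{e^{-2mu}:1\le m\le n\}$.

*A weighted norm.* Let $\omega(u)=(1+e^{-2u})^{-n}$ and $\omega_j=\omega(u_j)$. Then $\omega\le1$ and $0\le(\log\omega)'\le2n$. For $F\in\mathcal V$, define $\|F\|=\sup\omega|F'|$.

Substitute $\sin\phi=\tanh u$. Then $|\mathrm d\phi/\mathrm du|\le1$ and $\pi/2-|\phi|\le2e^{-|u|}$. The function $\omega F'$ is a polynomial of degree at most $n$ in $\sin\phi$ that vanishes at $\phi=\pi/2$. Bernstein's inequality [15] says that its $\phi$-derivative is at most $n\|F\|$ in absolute value. For large $n$, this gives
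$$\omega|F''|\le3n\|F\|,\qquad \omega|F'|\le\min(1,2ne^{-u})\|F\|,\qquad \max_j\omega_j|F'(u_j)|\ge0.9\|F\|.\tag{14}$$
Integrating the middle bound from $+\infty$, and using that $\omega$ increases, gives
$$\omega|F|\le\min(C\log n,\,2ne^{-u})\,\|F\|\qquad(u\ge-R_1-1).\tag{15}$$

*The equations.* Put $|\xi|_*^2=\sum_j\xi_j^2/\omega_j^2$, and restrict to $|\xi|_*\le n^{-3}$. Then $|\xi_j|\le n^{-3}<h/4$, so the points keep their order. Split into constant, linear and remainder terms in $\xi$:
$$\int gF\,\mathrm du=\mathcal T[F]+(\mathcal A\xi)[F]+\mathcal R(\xi)[F].$$
We bound the three functionals in the dual norm of $\mathcal V$.

The term $\mathcal T$ comes from $u>R_2$, where $0\le g\le u-R_2$ and $\omega\ge1/2$. By (15), $\|\mathcal T\|\le4n^{-7}$.

The derivative of $\int gF$ in $\xi_j$ is the integral of $F$ over the half-cell to the left of that point, minus the integral over the half-cell to its right. At $\xi=0$ this gives
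$$(\mathcal A\xi)[F]=-\frac{h^2}4\sum_j\xi_j\overline{F'_j},$$
where $\overline{F'_j}$ is the average of $F'$ on $[u_j-h/2,u_j+h/2]$ with triangular weight. By (14),
$$\omega_j|\overline{F'_j}-F'(u_j)|\le\tfrac32nh\,e^{nh}\|F\|\le0.2\|F\|.$$
Thus $\sup_{|\xi|_*\le1}|(\mathcal A\xi)[F]|\ge h^2\|F\|/8$. By duality, $\mathcal A$ is onto. Its minimum-norm right inverse $\mathcal A^+$ is linear and has norm at most $8/h^2=800n^2$.

The Hessian of $\int gF$ in $\xi$ is tridiagonal. The entries in row $j$ are at most $3\sup_{|u-u_j|\le h}|F|$ in absolute value. By (15),
$$\|\mathcal R(\xi)\|\le C\log n\sum_j\xi_j^2/\omega_j\le C|\xi|_*^2\log n.$$

For large $n$, we have $800n^2(4n^{-7}+Cn^{-6}\log n)\le n^{-3}$. So the continuous map $\xi\mapsto-\mathcal A^+(\mathcal T+\mathcal R(\xi))$ sends the ball $|\xi|_*\le n^{-3}$ into itself. Brouwer's theorem gives a fixed point, and there $g$ is orthogonal to $\mathcal V$.

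*The error.* Let $w\le-R_1-2$. On the support of $g$, we have $v=u-w\ge1$ and $|g(u)|\le v$. In the alternating series
$$f(v)=2\sum_{m\ge1}(-1)^{m-1}m\,e^{-2mv},$$
the first $n$ terms integrate to zero against $g$. Hence
$$\Big|\int g(u)f(u-w)\,\mathrm du\Big|\le\int_1^\infty2(n+1)\,v\,e^{-2(n+1)v}\,\mathrm dv\le e^{-2n}.\qquad\square$$

## Appendix D: Proof of Lemma 4

Let $S=\operatorname{dist}(\cdot,\mathcal U)$, and let $\mathcal I'$ be the middle half of $\mathcal I$. Fix $w_0\in\mathcal I'$ and put
$$g(t)=S(w_0+\operatorname{artanh}t)-\nu,\qquad |t|<1.$$
The function $S$ is 1-Lipschitz and $\int|u|f(u)\,\mathrm du=\log2$. Hence $|g(t)|\le|\operatorname{artanh}t|+2$, and the moments $M_i=\int_{-1}^1g(t)t^i\,\mathrm dt$ satisfy $|M_i|\le6$.

*Approximate orthogonality.* With $s=\tanh(w-w_0)$, a change of variables gives
$$r_{\mathcal U}(w)-\nu=\frac{1-s^2}2\int_{-1}^1\frac{g(t)\,\mathrm dt}{(1-st)^2}=\frac{1-s^2}2\sum_{i\ge0}(i+1)M_is^i.$$
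Since $\kappa\ge2$, the hypothesis applies for $|s|\le s_0=0.07$. The series truncated at degree $\lfloor K\rfloor$ is therefore bounded by $Ce^{-K}$ on $[-s_0,s_0]$.

If a polynomial of degree $m$ is bounded by $1$ on $[-1,1]$, its Chebyshev expansion shows that its coefficients have absolute sum at most $4(1+\sqrt2)^m$. As $\log(1+\sqrt2)<0.9$, we get $|M_i|\le Ce^{-K/10}s_0^{-i}$ for $i\le K$. A second use of the coefficient bound gives
$$\Big|\int_{-1}^1gP\,\mathrm dt\Big|\le Ce^{-K/20}\max_{[-1,1]}|P|\qquad\text{whenever }\deg P\le K/100.\tag{16}$$
Fix an odd integer $m\in[K/800,K/400]$.

*The term $KA$.* Take the Jackson-type kernel $P\propto(T_m(t)/t)^4$ with $\int P=1$, where $T_m$ is the Chebyshev polynomial. We have $|T_m(t)/t|\le\min(m,1/|t|)$ on $[-1,1]$, and $|T_m(t)/t|\ge2m/\pi$ for $|t|\le1/m$. These bounds give
$$P\le Cm,\qquad \int|\operatorname{artanh}t|\,P(t)\,\mathrm dt\le C/m.$$
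Since $|g(t)-g(0)|\le|\operatorname{artanh}t|$, (16) yields $|g(0)|\le C/K$. As $w_0$ was arbitrary, $|S-\nu|\le C/K$ throughout $\mathcal I'$.

On an interval free of grid points, the oscillation of $S$ is at least half the length. So every subinterval of $\mathcal I'$ longer than $4C/K$ contains a grid point. This gives $N\ge cKA$. Evaluating at one such point gives $|\nu|\le C/K$.

*The term $K\log K$.* Now take $P(t)=\sum_{i<m}t^{2i}$. Then $P\le m$, $\int P\le C\log K$, and
$$P(t)\,\mathrm dt=\big(1-\tanh^{2m}(u-w_0)\big)\,\mathrm du.$$
The last weight is nonnegative, and it is at least $1/2$ for $|u-w_0|\le R=\frac14\log m$. By (16) and the bound on $\nu$,
$$\int_{w_0-R}^{w_0+R}S(u)\,\mathrm du\le\frac{C\log K}K.$$
The grid cuts this window into at most $N$ pieces, and a piece of length $\lambda$ contributes at least $\lambda^2/4$. The integral is therefore at least $R^2/N$, which gives $N\ge cK\log K$. Combining the two bounds proves the lemma. □
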